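# A Square-Root Law for Mapping Bounded-Degree Bayesian Networks to Boltzmann Machines

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how many nodes a Boltzmann machine needs for solving the maximum a posteriori (MAP) problem of a Bayesian network with $N$ variables and $m$ conditional probabilities. Myllymäki's mapping uses more than $m$ nodes, while counting parameters demands only about $\sqrt m$. We show that the answer is $\Theta(\sqrt{Nm})$ for structures in which all variables have the same, large enough number of values, each has at most $k$ parents and $k$ children for a fixed $k$, and at least half have $k$ parents. The lower bound allows any encoding of the variables and any sharing of hidden nodes. It holds for mappings that merely preserve the MAP states, provided that each conditional distribution enters the weights additively and analytically. It also holds for unrestricted mappings that reproduce all probabilities of every network on the structure within a factor of two. The same method shows that the travelling salesman problem on $n$ cities needs $\Theta(n^{3/2})$ nodes when the weights are affine in the distances.

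## 1 Introduction

A *Boltzmann machine* searches for the maximum of a quadratic function of binary variables. Any other problem must first be mapped to this form, and the number of nodes produced by the mapping decides which instances fit on a given piece of hardware. Myllymäki [11], extending joint work with Orponen [12], gave such a mapping for the *MAP problem* of Bayesian networks with multivalued variables. His machine has one *feature node* for each value of each variable, and one *pattern node* for each of the $m$ conditional probabilities. Its state space is therefore far larger than that of the network. On the other hand, a machine with $H$ nodes has about $H^2/2$ weights, so roughly $\sqrt m$ nodes could store all the probabilities. In this study we determine where between these extremes the truth lies.

Reductions to quadratic form go back to Rosenberg [14]. Anthony, Boros, Crama and Gruber [3] showed that a single function of $v$ bits needs $\Theta(2^{v/2})$ auxiliary variables in the worst case. Their lower bound counts parameters, and so do the bounds of Berwald, Chancellor and Dridi [5] for encodings of multivalued variables, where each interaction has auxiliary variables of its own. Montúfar and Rauh [10] study the related problem of representing distributions. For a network with $N$ tables, however, parameter counting does not say whether the tables can share nodes. Treating them separately costs about $\sqrt{Nm}$ nodes, and leaves all but a fraction of order $1/N$ of the possible connections unused. The possibility of sharing cannot be dismissed, since Boolean circuits can evaluate a hard function on many independent inputs for almost the price of one evaluation [16].

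We prove that, under any of four different requirements on the mapping, the unused connections are of no help: $r$ disjoint tables of large size $M$ need $\Omega(r\sqrt M)$ nodes. The requirements are stated in Section 3. One of them asks only that the best states of the machine decode to MAP states, but restricts how the weights depend on the probabilities. Another tolerates an error proportional to $r$ in the log-probabilities when this dependence is affine. The remaining two leave the mapping unrestricted but ask for accurate probabilities. In each case the bound exceeds the parameter count by a factor of order $\sqrt r$, and to our knowledge it is new.

Section 4 gives a matching two-layer construction, which adapts the table splitting of [3]. The lower bound is proved in Section 5. Its counting step bounds the dimension spanned by products of low-degree polynomials, an idea from arithmetic circuit complexity due to Shoup and Smolensky [15] and Raz [13]. Our task is to extract suitable polynomials from a machine whose encoding is unknown. In Section 6 we apply the method to the travelling salesman problem. Its standard mappings use about $n^2$ nodes [8, 1, 9], and $O(n\log n)$ bits suffice if higher-order interactions are allowed [7]. For quadratic machines with weights affine in the distances, the correct order turns out to be $n^{3/2}$.

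## 2 Bayesian networks

A *structure* $\mathcal G$ is a directed acyclic graph on discrete variables $U_1,\dots,U_N$, where $U_i$ has $|U_i|\ge2$ values. We denote the set of configurations by $\Omega$. The *clique* of $U_i$ consists of $U_i$ and its parents.

A *network* $\mathcal P$ on $\mathcal G$ attaches a *table* to each variable. The table of $U_i$ has one *row* for each assignment to the parents, and this row is a probability distribution on the values of $U_i$. We assume that all entries are positive. Let $m_i$ be the number of entries in table $i$, and let $m=\sum_i m_i$.

Number the entries $p_1,\dots,p_m$. Let $\chi_j(u)$ be one if the configuration $u$ agrees with the assignment belonging to entry $j$, and zero otherwise. As in [11], a vector $\lambda\in\mathbb R^m$ defines the *potential*

$$V_\lambda(u)=\sum_{j=1}^m\chi_j(u)\lambda_j .$$

For $\lambda_j=\ln p_j$ we have $V_\lambda(u)=\ln\mathcal P\{u\}$. A *MAP state* is a configuration of largest probability among those consistent with the evidence, if there is any.

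## 3 Boltzmann machines and mappings

A Boltzmann machine with $H$ nodes has states $s\in\{0,1\}^H$. Its *consensus* $C(s)$ is a polynomial of degree at most two, whose coefficients are the weights and biases. We allow a constant term, which does not affect the behaviour of the machine. At temperature one, the equilibrium probability of $s$ is proportional to $e^{C(s)}$.

An *architecture* is either *fully connected* or *two-layer*. In the latter case the nodes form layers of sizes $n_1$ and $n_2$, and arcs run only between the layers. We write $\mathcal Q$ for the linear space of consensus functions of the architecture. A *read-out* is an arbitrary function $\pi:\{0,1\}^H\to\Omega$. It need not be local or efficiently computable.

**Definition 3.1** Fix an architecture and a structure $\mathcal G$.

(a) The architecture *optimizes* $\mathcal G$ if there are a read-out $\pi$ and, for each row $\rho$, a real-analytic map $C_\rho$ from a neighbourhood of the uniform row into $\mathcal Q$, with the following property. Whenever all rows $\mathcal P_\rho$ of a network are close enough to uniform, $\pi$ takes every maximizer of $\sum_\rho C_\rho(\mathcal P_\rho)$ to a MAP state (without evidence).

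(b) It *approximates* $\mathcal G$ with error $\Delta$ if there are a read-out $\pi$ and an affine map $\lambda\mapsto C_\lambda\in\mathcal Q$ such that, for all $u\in\Omega$ and all (unnormalized) $\lambda\in[0,1]^m$,

$$\Big|\max_{s:\,\pi(s)=u}C_\lambda(s)-V_\lambda(u)\Big|\le\Delta .$$

(c) It *samples* $\mathcal G$ if for every network $\mathcal P$ on $\mathcal G$ there are a read-out $\pi$ and a consensus in $\mathcal Q$ under which the equilibrium probability of $\pi(s)=u$ is within a factor of two of $\mathcal P\{u\}$, for every $u$.

(d) It *represents* a given network $\mathcal P$ with error $\delta$ if there is a $C\in\mathcal Q$ such that for every $u$ some state $s$ satisfies $|C(s)-\ln\mathcal P\{u\}|\le\delta$.

The weights of [11] are fixed multiples of the numbers $\ln p_j+\lambda^*$, where $\lambda^*$ is a large constant, so they have the form required in (a) and (b). Some restriction on the form is unavoidable in (a), since otherwise the mapping could solve the problem itself and write the answer into the biases. In (c) and (d) the machine may depend on the network in any way.

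## 4 A small two-layer machine

We store each table entry as the weight of a single arc. The construction is stated generally, so that it can be used again in Section 6.

Let $E$ be a polynomial of degree at most two with nonnegative integer values on $\{0,1\}^{n_0}$, and call a vector $a$ *valid* if $E(a)=0$. For $i=1,\dots,N$, let $\iota_i$ be an affine function with integer coefficients such that $0\le\iota_i(a)<m_i$ for all valid $a$. Let $\lambda_i(0),\dots,\lambda_i(m_i-1)$ be numbers of absolute value at most $\Lambda$, and put $m=\sum_i m_i$.

**Lemma 4.1** For all integers $b_i\ge0$ and every $L>0$ there is a two-layer machine with

$$n_1=n_0+\sum_i\big(\lceil m_i/2^{b_i}\rceil+b_i\big),\qquad n_2=n_1+\sum_i2^{b_i},$$

whose first layer contains the nodes $a$, and which has the following properties.

1. Each $\lambda_i(j)$ is the weight of one arc. For fixed $\Lambda$, no other coefficient depends on these numbers.
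2. Each valid $a$ extends to one *canonical* state, whose consensus is $\sum_i\lambda_i(\iota_i(a))$.
3. Every other state has consensus at most $m\Lambda-L$.

For a suitable choice of the $b_i$, the machine has at most $2n_0+8\sum_i\sqrt{m_i}$ nodes.

*Proof:* Besides $a$, the first layer has nodes $R_{i\alpha}$ for $0\le\alpha<\lceil m_i/2^{b_i}\rceil$, and a vector $y_i$ of $b_i$ nodes for each $i$. Let $[y_i]$ be the integer with binary digits $y_i$, and let $f$ denote the whole first layer. Put

$$E^*(f)=E(a)+\sum_i\Big(\sum_\alpha R_{i\alpha}-1\Big)^2+\sum_i\Big(2^{b_i}\sum_\alpha\alpha R_{i\alpha}+[y_i]-\iota_i(a)\Big)^2 .$$

This is a nonnegative integer. By division with remainder, each valid $a$ has exactly one extension $f$ with $E^*(f)=0$, and an invalid $a$ has none.

The second layer consists of a copy $f'$ of the first layer and of nodes $S_{i\beta}$ for $0\le\beta<2^{b_i}$. Obtain $E^*(f,f')$ from $E^*(f)$ by replacing one factor of each quadratic monomial by its copy, and let $B=\max|E^*(f,f')|$. Write $d$ for the Hamming distance, identify $\beta$ with its binary digits, and set $\lambda_i(j)=0$ for $j\ge m_i$. The consensus is

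$$\begin{aligned}C={}&\sum_{i,\beta}S_{i\beta}\Big(\sum_\alpha\lambda_i(2^{b_i}\alpha+\beta)R_{i\alpha}+(m\Lambda+L)\big(1-2d(y_i,\beta)\big)\Big)\\&-N(m\Lambda+L)-L\,E^*(f,f')-L(2B+1)\,d(f,f').\end{aligned}$$

All its quadratic terms join the two layers, and property 1 is clear.

Fix $f$. The coefficient of $S_{i\beta}$ is at least $L$ if $\beta=[y_i]$, and at most $-L$ otherwise. Hence the best second layer switches on exactly the nodes $S_{i,[y_i]}$. By the choice of $B$ it has $f'=f$, and any other second layer loses at least $L$. The best value is

$$\sum_{i,\alpha}\lambda_i(2^{b_i}\alpha+[y_i])R_{i\alpha}-L\,E^*(f).$$

The first term is at most $m\Lambda$, and it equals $\sum_i\lambda_i(\iota_i(a))$ when $E^*(f)=0$. This proves properties 2 and 3.

Finally, choose $\sqrt{m_i}\le2^{b_i}<2\sqrt{m_i}$. Then $\lceil m_i/2^{b_i}\rceil\le2\sqrt{m_i}$ and $b_i\le\sqrt{m_i}$, which gives the node count. □

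**Proposition 4.2** Every structure $\mathcal G$ has a two-layer architecture with at most

$$2\sum_i|U_i|+8\sum_i\sqrt{m_i}\ \le\ 2\sum_i|U_i|+8\sqrt{Nm}$$

nodes that optimizes and samples $\mathcal G$, approximates $\mathcal G$ with error zero, and represents every network on $\mathcal G$ with error zero. Moreover, when evidence is clamped on its feature nodes, every maximizer encodes a MAP state for that evidence.

*Proof:* Let $a$ consist of the feature nodes $a_{iv}$, one for each value $v$ of each $U_i$, and put $E(a)=\sum_i(\sum_va_{iv}-1)^2$. The valid vectors correspond to the configurations. Let $\iota_i(a)$ be the mixed-radix index of the assignment to clique $i$, which is linear in $a$. Apply Lemma 4.1, and read each canonical state as its configuration and all other states arbitrarily.

The canonical state of $u$ has consensus $V_\lambda(u)$. For $L>2m\Lambda$, every canonical state beats every noncanonical one. This gives (a), (b), (d) and the claim on evidence, since a single $\Lambda$ serves for all the parameters considered in (a) or (b). As $L$ grows, the total equilibrium probability of the noncanonical states tends to zero, which gives (c). □

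## 5 The lower bound

We first show that quadratic polynomials in few variables cannot select entries from many tables at once. Write $[K]=\{1,\dots,K\}$.

**Lemma 5.1** Let $X\subseteq[K]^r$ have at least $(K/2)^r$ elements. For $i\in[r]$ and $j\in[K]$, let $\Gamma_{ij}$ be a function of a pair of states $z=(s,s')$, of the form $g(s)+g'(s')$ with $g,g'\in\mathcal Q$. Suppose that for each $x\in X$ there is a pair $z_x$ such that

$$\Gamma_{ix_i}(z_x)^2>\sum_{j\ne x_i}\Gamma_{ij}(z_x)^2\tag{1}$$

holds for at least $r/2$ indices $i$. Then

$$(r+2H)^2\ge r^2K/240,\tag{2}$$

and for a two-layer architecture also

$$(r+4n_1)(r+4n_2)\ge r^2K/240.\tag{3}$$

*Proof:* Put $\ell=\lceil r/2\rceil$. There is a set $I$ of $\ell$ indices such that at least $|X|/2^r$ vectors $x$ satisfy (1) for all $i\in I$. Let $Y$ be the set of restrictions of these vectors to $I$. Then

$$|Y|\ge\frac{(K/2)^r}{2^rK^{r-\ell}}\ge(K/16)^\ell .$$

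For each $y\in Y$ choose one such vector $x$ extending $y$, and put $z_y=z_x$. Consider the matrix

$$A_{yy'}=\prod_{i\in I}\frac{\Gamma_{iy'_i}(z_y)}{\Gamma_{iy_i}(z_y)},\qquad y,y'\in Y .$$

Its diagonal entries are one. By (1), the squares of the entries in any row sum to at most $2^\ell$. The trace of a matrix is at most the sum of its singular values, so the Cauchy–Schwarz inequality gives the standard estimate (compare [2])

$$\operatorname{rank}A\ge\frac{(\operatorname{tr}A)^2}{\sum_{y,y'}A_{yy'}^2}\ge\frac{|Y|}{2^\ell}\ge(K/32)^\ell .$$

Up to a scaling of the rows, column $y'$ lists values of the polynomial $\prod_{i\in I}\Gamma_{iy'_i}$, which has degree at most $2\ell$ in $2H$ variables. Hence

$$\operatorname{rank}A\le\binom{2H+2\ell}{2\ell}\le\big(e(1+2H/r)\big)^{2\ell}.$$

As $32e^2<240$, we obtain (2).

In the two-layer case these polynomials have degree at most $\ell$ in the $2n_1$ first-layer variables, and at most $\ell$ in the $2n_2$ second-layer variables. Thus

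$$\operatorname{rank}A\le\binom{2n_1+\ell}{\ell}\binom{2n_2+\ell}{\ell}\le\big(e^2(1+4n_1/r)(1+4n_2/r)\big)^\ell,$$

which gives (3). □

Requirement (a) says nothing about the values of the consensus, so it is not evident where such polynomials could come from. We find them at parameter values where $r$ decisions are tied simultaneously.

Let $t=(t_{ij})$, with $i\in[r]$ and $0\le j\le K$, range over an open cube $(0,\eta)^{r(K+1)}$. Let $t'$ denote the coordinates with $j\ge1$. For $x\in[K]^r$, let $T_x$ be the set of points of the cube with $t_{i0}=t_{ix_i}$ for all $i$.

**Lemma 5.2** Let $C_t=G(t')+\sum_iG_i(t_{i0})$, where $G$ and the $G_i$ are real-analytic maps into $\mathcal Q$. Let $X\subseteq[K]^r$ have at least $(K/2)^r$ elements. Suppose that for each $x\in X$ there is an open subset $O_x$ of the cube, meeting $T_x$, with the following property: if $t,\tilde t\in O_x$ satisfy $t_{i0}>t_{ix_i}$ and $\tilde t_{i0}<\tilde t_{ix_i}$ for some $i$, then $C_t$ and $C_{\tilde t}$ have no common maximizer. Then (2) holds, and so does (3) for a two-layer architecture.

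*Proof:* Fix $x\in X$. For each pair of states, the analytic function $C_t(s)-C_t(s')$ vanishes either on all of the convex set $T_x$ or on a null subset of it. Choose $t^*\in T_x\cap O_x$ outside these finitely many null sets. Let $\mathcal S$ be the set of maximizers at $t^*$, and fix $s_0\in\mathcal S$.

For $s\in\mathcal S$, the function $D_s(t)=C_t(s)-C_t(s_0)$ vanishes at $t^*$, and hence on all of $T_x$. By assumption it is the sum of a function of $t'$ and of functions $d_{si}(t_{i0})$. Every $t'$ extends to a point of $T_x$, so the function of $t'$ must be $-\sum_id_{si}(t_{ix_i})$. Thus on the whole cube

$$D_s(t)=\sum_{i=1}^r\big(d_{si}(t_{i0})-d_{si}(t_{ix_i})\big).\tag{4}$$

Call $i$ *active* for $s$ if $d_{si}$ is not constant.

We claim that some $s\in\mathcal S$ has at least $r/2$ active indices. For $\theta\in\{-\varepsilon,\varepsilon\}^r$, obtain $t^\theta$ from $t^*$ by adding $\theta_i$ to each coordinate $t^*_{i0}$. For small $\varepsilon$, all these points lie in $O_x$ and all their maximizers lie in $\mathcal S$. Choose a maximizer $s_\theta$ at each of them.

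Let $\theta$ and $\tilde\theta$ differ only in coordinate $i$, and suppose that $i$ is active for neither $s_\theta$ nor $s_{\tilde\theta}$. By (4), the difference $C_t(s_\theta)-C_t(s_{\tilde\theta})$ takes the same value at $t^\theta$ and at $t^{\tilde\theta}$. It is nonnegative at the first point and nonpositive at the second, so it is zero. Then $s_\theta$ is a maximizer at both points, contrary to the hypothesis. Each $i$ is therefore active for $s_\theta$ for at least half of the vectors $\theta$, and the claim follows by averaging. Put $z_x=(s,s_0)$, with $s$ as in the claim.

Now consider the first partial derivatives of all the functions $C_t(s)-C_t(s')$. Choose a point $t^\circ$, independent of $x$, at which each of them is nonzero unless it vanishes identically. For $j\ge1$ define

$$\Gamma_{ij}(s,s')=\frac{\partial}{\partial t_{ij}}\big(C_t(s)-C_t(s')\big)\Big|_{t=t^\circ}.$$

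These functions have the form required by Lemma 5.1. By (4), $\Gamma_{ij}(z_x)=0$ for $j\ne x_i$, while $\Gamma_{ix_i}(z_x)\ne0$ for every active $i$. Hence Lemma 5.1 applies. □

We can now prove the main result.

**Theorem 5.3** Let $\mathcal G$ contain $r$ pairwise disjoint cliques, each belonging to a variable that has at least one parent and a table of at least $M$ entries. Call an architecture *small* if

$$(r+2H)^2<r^2M/1000,$$

or if it is two-layer and

$$(r+4n_1)(r+4n_2)<r^2M/1000 .$$

Then the following hold.

(a) No small architecture optimizes $\mathcal G$.

(b) No small architecture approximates $\mathcal G$ with error $r/16$.

(c) No small architecture samples $\mathcal G$.

(d) If the rows of a network on $\mathcal G$ are drawn independently and uniformly from their simplices, then with probability at least $1-2^{-m}$ no small architecture represents it with error $m^{-4m^3}$.

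*Proof:* Renumber the variables so that the given cliques are those of $U_1,\dots,U_r$, and put $K=\lceil M/4\rceil$. In their tables, call the last entry of each row its *slack*.

Each of these tables has at least two rows and at least two entries per row. Thus at least a quarter of its entries lie outside the first row and are not slacks. In table $i$, *mark* $K$ such entries and name them $(i,1),\dots,(i,K)$. Let $(i,0)$ be the first entry of the first row.

As the cliques are disjoint, for each $x\in[K]^r$ we can fix a configuration $u_x$ that uses entry $(i,x_i)$ of table $i$ for all $i\le r$. Since $K/240>M/1000$, a small architecture cannot satisfy the hypotheses of Lemma 5.1 or 5.2 with $X=[K]^r$.

**(a)** Start with uniform rows. Add $t_{ij}\in(0,\eta)$ to entry $(i,j)$ for $0\le j\le K$, and restore the row sums by lowering the slacks. For small $\eta$, Definition 3.1(a) applies to all these networks. The parameter $t_{i0}$ has a row of its own, so the consensus has the form required by Lemma 5.2.

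The other tables are uniform and the $r$ cliques are disjoint. Hence a MAP state uses, in each table $i\le r$, an entry with the largest $t_{ij}$. Let $O_x$ be the set where, for every $i$, both $t_{i0}$ and $t_{ix_i}$ exceed all other $t_{ij}$. Two points of $O_x$ that order $t_{i0}$ and $t_{ix_i}$ oppositely have no common MAP state, and therefore no common maximizer. So Lemma 5.2 applies.

**(b)** Write $C_\lambda=C_0+\sum_{j=1}^m\lambda_j\Gamma_j$ with $\Gamma_j\in\mathcal Q$. Let $\lambda^\circ$ be the centre of $[0,1]^m$, and let $s_x$ maximize $C_{\lambda^\circ}$ among the states read as $u_x$. For all $\lambda\in[0,1]^m$,

$$C_\lambda(s_x)\le V_\lambda(u_x)+r/16,\qquad C_{\lambda^\circ}(s_x)\ge V_{\lambda^\circ}(u_x)-r/16 .$$

Subtracting and maximizing over $\lambda$ gives

$$\sum_{j=1}^m|\Gamma_j(s_x)-\chi_j(u_x)|\le r/4 .$$

At least $r/2$ of the first $r$ tables contribute at most $1/2$ to this sum. For these tables the marked entries satisfy $\Gamma_{ix_i}(s_x)>\sum_{j\ne x_i}|\Gamma_{ij}(s_x)|$, which implies (1). So Lemma 5.1 applies.

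For the remaining parts we need an observation. Take a small architecture and any states $s_x$, $x\in[K]^r$. A *relation* is a nonzero vector $\mu$ such that $\sum_x\mu_xC(s_x)=0$ for all $C\in\mathcal Q$. In particular $\sum_x\mu_x=0$. Put

$$w(\mu)=\sum_x\mu_x\,\chi(u_x)\in\mathbb R^m .$$

Suppose that $w(\mu)$ vanished at all marked entries for every relation. By linear algebra there would then be $\Gamma_{ij}\in\mathcal Q$ with $\Gamma_{ij}(s_x)=1$ for $j=x_i$ and $\Gamma_{ij}(s_x)=0$ otherwise, contradicting Lemma 5.1. Hence *some relation has $w(\mu)$ nonzero at a marked entry*.

Relations of minimal support span all relations, so we may take $\mu$ to be of minimal support. It is a minimal dependency among 0–1 vectors of length $D=\dim\mathcal Q$, namely the vectors of values of the monomials at the states $s_x$. By Cramer's rule we may scale $\mu$ to be integral, with $\|\mu\|_1\le(D+1)!$.

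**(c)** Choose negative numbers $\gamma_{ij}$ that are linearly independent over the rationals. For a large integer $\beta$, give the marked entry $(i,j)$ the value $e^{\beta\gamma_{ij}}$. In every row, let the unmarked entries share the remaining probability equally. Then $\ln\mathcal P\{u_x\}$ is $\beta\sum_i\gamma_{ix_i}$ plus a term independent of $x$.

Suppose that a small architecture samples $\mathcal G$. In the machine for this network, let $s_x$ be the best state read as $u_x$. As there are only $2^H$ states, we can adjust the constant term of the consensus so that

$$\Big|C(s_x)-\beta\sum_i\gamma_{ix_i}\Big|\le(H+1)\ln2\qquad\text{for all }x .$$

The same family $(s_x)$ occurs for infinitely many $\beta$. Let $\mu$ be the relation given by the observation, and put $w=w(\mu)$. For these $\beta$,

$$\beta\,\Big|\sum_{i,j}w_{ij}\gamma_{ij}\Big|\le\|\mu\|_1(H+1)\ln2 ,$$

where the sum runs over the marked entries. The sum is nonzero by linear independence, so this fails for large $\beta$.

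**(d)** Put $\delta=m^{-4m^3}$ and $W=m^{2m^2}$. We have $m\ge4$ and $m\ge rM$, so a small architecture has $H\le m$. Consequently $D+1\le m^2$ and $(D+1)!\le W$.

Suppose that a small architecture represents the network with error $\delta$. Let $s_x$ be the state provided for $u_x$, and take $\mu$ from the observation. Then $w=w(\mu)$ is an integer vector with entries of absolute value at most $W$. It vanishes at the slacks, is nonzero at some marked entry, and satisfies

$$\Big|\sum_jw_j\ln p_j\Big|=\Big|\sum_x\mu_x\big(\ln\mathcal P\{u_x\}-C(s_x)\big)\Big|\le\delta W.\tag{5}$$

There are at most $(3W)^m$ integer vectors of this kind. Fix one, and a marked entry $p$ at which it is nonzero. Condition on all entries other than $p$ and the slack of its row. Then $p$ is uniform on an interval $(0,c)$, so $\ln p$ has density at most one, and the other terms of $\sum_jw_j\ln p_j$ are fixed. Thus (5) has probability at most $2\delta W$. The total probability is at most

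$$2\delta W(3W)^m\le\delta\,m^{(2m^2+1)(m+1)}\le m^{-m^3}\le2^{-m}. \qquad□$$

**Corollary 5.4** Fix $k\ge1$. Let $\mathcal G$ have $N$ variables with $q\ge64$ values each. Suppose that every variable has at most $k$ parents and at most $k$ children, and that at least half of the variables have $k$ parents. Interpret requirement (b) with error $N/(32(k+1)^2)$, and requirement (d) as in Theorem 5.3. Then the following hold under each of the four requirements, with constants depending only on $k$.

1. The least possible number of nodes is $\Theta(Nq^{(k+1)/2})=\Theta(\sqrt{Nm})$, and two layers attain it.
2. A two-layer architecture needs $(n_1+N)(n_2+N)=\Omega(Nm)$. Conversely, for every $A$ with $q\le A\le q^{(k+1)/2}$, layers of sizes $O(NA)$ and $O(m/A)$ suffice.

*Proof:* Put $M=q^{k+1}\ge4096$, so that $NM/2\le m\le NM$. Each clique meets at most $(k+1)^2$ cliques, itself included. A greedy choice therefore gives $r\ge N/(2(k+1)^2)$ disjoint cliques with tables of size $M$, and Theorem 5.3 yields both lower bounds.

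The upper bound in part 1 is Proposition 4.2. For part 2, use the same construction with $M/A\le2^{b_i}<2M/A$, and note that $b_i=O(q)$. □

For a Markov chain the bound is $\Theta(Nq)$. Under any of the four requirements, one node per value is thus optimal up to a constant factor, and binary coding cannot beat it however the hidden nodes are shared. With the $Nq$ feature nodes of [11] as the first layer, part 2 gives $n_2+N=\Omega(m/q)$, whereas parameter counting gives only order $m/(Nq)$.

## 6 The travelling salesman problem

An *affine mapping* for $n$ cities consists of a consensus that is affine in the distances, together with a fixed read-out taking every maximizer to a shortest tour. We require correctness only for symmetric distances in $[1,2]$, all of which satisfy the triangle inequality.

**Proposition 6.1** The least number of nodes of an affine mapping for $n$ cities is $\Theta(n^{3/2})$. The upper bound is attained with two layers, and holds for any fixed bounded range of distances, symmetric or not.

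*Proof:* For the upper bound we verify a permutation by sorting, a device also used for quadratic formulations in [6]. Give each city $v\in\{0,\dots,n-1\}$ a successor $\sigma(v)$ and a position $\tau(v)$, both written in binary. A circuit checks that these numbers are below $n$, and that the lists

$$\big(\sigma(v),\ \tau(v)+1\bmod n\big)_v\qquad\text{and}\qquad\big(v,\ \tau(v)\big)_v$$

agree after sorting. If they do, $\sigma$ is a permutation whose cycles all have length divisible by $n$, so it is a tour. Conversely, every tour passes the test with a suitable $\tau$.

Batcher's sorting network [4] has $O(n\log^2n)$ comparators, so $O(n\log^3n)$ NAND gates suffice. Let $a$ consist of the input bits and gate values. A gate with inputs $g,h$ and output $1-o$ receives Rosenberg's penalty $gh-2go-2ho+3o$ [14], a nonnegative integer that vanishes exactly when $o=gh$. Let $E$ be the sum of these penalties, plus one minus the output of the circuit. Apply Lemma 4.1 with one table per city, holding its negated distances, and with $\iota_v=\sigma(v)$ and $L>2m\Lambda$. The machine has $8n^{3/2}+O(n\log^3n)$ nodes at most.

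For the lower bound, put $r=\lfloor n/10\rfloor$ and $K=2r$. Set aside $r$ *free* cities, and arrange the others in a ring with consecutive distances one. Choose $3r$ ring edges, called *slots*, so that consecutive slots are separated by at least one city belonging to no slot. Number $K$ of the slots $1,\dots,K$, and give each free city one of the others as its private slot.

For $t_{ij}\in(0,1)$, let free city $i$ be at distance $1+t_{ij}$ from both ends of slot $j$, and at distance $1+t_{i0}$ from both ends of its private slot. All remaining distances are two. The consensus is affine in $t$.

Let $X$ consist of the vectors in $[K]^r$ with distinct coordinates, so that $|X|\ge(K/2)^r$. Let $O_x$ be the set where all $t_{i0}$ and $t_{ix_i}$ are below $1/(4r)$ and all other parameters exceed $1/2$. For $t\in O_x$, call an edge *short* if its length is below $3/2$. A tour using any other edge is longer than $n+1/2$.

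In a tour of short edges, all ring edges other than the slots are forced. Each slot has short edges to at most one free city, so the tour uses either the slot itself or both of those edges. The tours of short edges are therefore exactly those that insert each free city $i$ into slot $x_i$ or into its private slot. Their lengths are below $n+1/2$, and a shortest one chooses the smaller of $t_{ix_i}$ and $t_{i0}$ for every $i$.

The hypothesis of Lemma 5.2 thus holds. It gives $(r+2H)^2\ge r^3/120$, so $H=\Omega(n^{3/2})$. □

## 7 Conclusion and future work

For the bounded-degree structures of Corollary 5.4, we determined the optimal number of nodes up to a constant factor under four requirements on the mapping, together with the trade-off between the two layers. For Bayesian reasoning, the result means that a table costs the square root of its size, and that these costs add up. For Boltzmann machines, it separates storage from access: in this setting a machine with $H$ nodes has order $H^2$ weights, but it can serve only order $H^2/N$ table entries when $N$ of them are needed at once.

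Three questions remain open. First, we have no corresponding bound for mappings that are both unrestricted and of low accuracy, such as those preserving the distribution only in total variation. Part (d) of Theorem 5.3 needs polynomially many digits, and part (c) uses very small probabilities. Second, our lower bound uses disjoint cliques, and need not be tight when the cliques overlap heavily. Third, all our results concern size. The construction of Section 4 uses large penalties, and we do not know whether machines of optimal size can also be annealed as fast as the original network.
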